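\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{rmk}{Remark}

\def\R{\mathbb{R}}
\def\fm{\check{f}}
\def\eps{\varepsilon}

\title{Nonconvergence of the fast proximal cutting plane algorithm\\ with G\"uler's momentum in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity estimate of Ouorou's fast proximal cutting plane algorithm consists of an $O(1/k^2)$ term and a weighted sum of model errors. For the version with G\"uler's momentum term and a fixed proximity parameter, we show that this sum need not vanish and that the estimate is attained up to an absolute factor. We construct a Lipschitz convex function on $\R^4$ on which the algorithm, with an exact oracle and all cuts kept, remains in the unit ball while its function values stay bounded away from the optimal value. In $\R^3$, the worst-case error of the best value after $N$ steps is at least of order $1/\log^2N$. In the plane, the best value converges to the optimal one on every compact convex feasible set. Whether it always does in dimension three is left open.
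\end{abstract}

\section{Introduction}
Consider the minimization of a convex function $f:\R^n\to\R$ over a nonempty closed convex set $S$, with optimal solution $x^*$ and optimal value $f^*$. At each test point $y^i$ an oracle returns $f(y^i)$ and some $g^i\in\partial f(y^i)$. Its answers define the cutting-plane model
$$
\fm_k(y)=\max_{0\le i\le k}\{f(y^i)+\langle g^i,y-y^i\rangle\}\le f(y).
$$
Let $\lambda_0=1$, $\lambda_{k+1}=\frac12\bigl(1+\sqrt{1+4\lambda_k^2}\bigr)$ be Nesterov's sequence \cite{Nes83}, and fix $\mu>0$. The fast proximal cutting plane algorithm of Ouorou \cite{Ouo20} starts from $x^0=y^0$ and iterates
\begin{align}
y^{k+1}&=\arg\min_{y\in S}\Bigl\{\fm_k(y)+\frac\mu2\|y-x^k\|^2\Bigr\},\label{prox}\\
x^{k+1}&=y^{k+1}+\alpha_k(y^{k+1}-y^k)+\beta_k(y^{k+1}-x^k),\qquad\alpha_k=\frac{\lambda_k-1}{\lambda_{k+1}}.\label{center}
\end{align}
It makes no null steps. The version FPCPA1 takes $\beta_k=0$. The version FPCPA2 takes
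\begin{equation}\label{beta}
\beta_k=\lambda_k/\lambda_{k+1},
\end{equation}
as in G\"uler's second proximal point algorithm \cite{Gul92} and in the optimized gradient method \cite{KF16}. For FPCPA2, the estimate of \cite{Ouo20a,Ouo20} is
\begin{equation}\label{estimate}
f(y^k)-f^*\le\frac{\mu\|x^0-x^*\|^2}{(k+1)^2}+\vartheta_k,\quad k\ge1,
\end{equation}
where
$$
\vartheta_k=\lambda_{k-1}^{-2}\sum_{i=0}^{k-1}\lambda_i^2\eps_i,\qquad\eps_i=f(y^{i+1})-\fm_i(y^{i+1}).
$$
The first term is twice as large for FPCPA1, so FPCPA2 has the better guarantee. The actual benefit of G\"uler's term is among the questions raised at the end of \cite{Ouo20}.

When $S$ is compact, $\eps_k\to0$. The same property is what makes Kelley's method \cite{Kel60} converge. Here it does not give $\vartheta_k\to0$, because the weights in $\vartheta_k$ add up to about $k/3$. Accelerated methods are known to accumulate errors \cite{DGN14,SLB11}, and exact worst cases of inexact proximal methods can be computed by semidefinite programming \cite{BTB20}. In these analyses, however, the errors are arbitrary within a tolerance and the dimension is unrestricted. The errors in \eqref{estimate} are those of a model that retains everything it has learned about a function of $n$ variables. One may therefore hope that $\vartheta_k$ is an artifact of the proof.

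The known results on related methods do not exclude this. Kelley's method can be exponentially slow in $n$ \cite[Section~3.3.2]{Nes04}, but it needs only polynomially many steps in the inverse accuracy when $n$ is fixed. The level and proximal bundle methods have polynomial bounds independent of $n$ \cite{DG23,LNN95}. For smooth $f$, accelerated bundle methods are analyzed in \cite{FS25,LMZ25}, and the single-loop method of \cite{ZYYW26}, which calls the oracle at the extrapolated point, has the rate $O(1/k^2)$. We know of no published lower bound for FPCPA2.

In this paper we show that $\vartheta_k$ is not an artifact. FPCPA2 can fail to converge in dimension four, even in terms of the best value found, and it has no polynomial complexity bound in dimension three. These results are stated in Section~\ref{s-lower} and proved in Section~\ref{s-example}. Section~\ref{s-upper} treats compact $S$. It shows that the limiting error in our example has the largest possible order, and that no such example exists in the plane.

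As in the construction of cycles of the heavy-ball method in \cite{GTD23} (see also \cite{LRP16}), we prescribe the iterates first and then fit a function to them. A cycle would be useless here, since the model is exact at every point already visited. Our iterates instead follow a bouncing ball that never lands twice at the same place. The reading of nonsmooth inertial dynamics in terms of elastic shocks is classical \cite{ACR02}, and walls are used in \cite{NNT26} to steer trajectories of Nesterov's differential equation.

\section{Lower bounds}\label{s-lower}
The algorithm under study is Algorithm~1 of \cite{Ouo20} with the choice \eqref{beta}.
\begin{algorithm}[FPCPA2]\label{alg}\leavevmode
\begin{enumerate}
\item[0.] Take a starting point $x^0=y^0$ and let $k=0$.
\item Call the oracle at $y^k$ and add the cut to the model. Stop if $g^k=0$.
\item Obtain $y^{k+1}$ and $x^{k+1}$ from \eqref{prox}--\eqref{beta}, increase $k$ by one and return to Step~1.
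\end{enumerate}
\end{algorithm}
We write $B$ for the closed Euclidean unit ball.

\begin{theorem}\label{thm4}
There are absolute constants $C$ and $m_0$ with the following property. Let $n\ge4$, $\mu>0$, and let $m\ge m_0$ be a multiple of $4$. There exist $x^0\in B$ and a convex $(C\mu/m)$-Lipschitz function $f:\R^n\to\R$, minimized at $0$, such that for every closed convex $S\supseteq B$ and every choice of subgradients, Algorithm~\ref{alg} never stops, $y^k\in B$, and
$$
f(y^k)-f^*\ge\frac{\mu}{20m^2},\qquad\eps_k\le\frac{C\mu}{m(k+1)},\qquad\vartheta_{k+1}\le\frac{C\mu}{m^2}\qquad\text{for all }k\ge0.
$$
\end{theorem}

\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ with the following property. For every $\mu>0$ and $N\ge2$, there exist $x^0\in B\subset\R^3$ and a polyhedral convex $\mu$-Lipschitz function $f:\R^3\to\R$, minimized at $0$, such that for every closed convex $S\supseteq B$ and every choice of subgradients, Algorithm~\ref{alg} gives
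$$
\min_{0\le k\le N}f(y^k)-f^*\ge\frac{c\mu}{(\ln N)^2}.
$$
\end{theorem}

Before proving these theorems, we list some consequences.
\begin{enumerate}
\item In Theorem~\ref{thm4}, the two sides of \eqref{estimate} are within the factor $20(1+C)$ of each other for all $k\ge m$. So \eqref{estimate} cannot be improved by a factor that tends to zero with $k$, even for the best iterate and for $n=4$.
\item If $\eps_k=o(1/k)$, then $\vartheta_k\to0$ and \eqref{estimate} gives convergence. Theorem~\ref{thm4} shows that $\eps_k=O(1/k)$ is not enough.
\item A large proximity parameter gives no protection, since $\mu$ may be an arbitrarily large multiple of the Lipschitz constant. The constraint plays no part either, since both $S=B$ and $S=\R^n$ are allowed.
\item By Theorem~\ref{thm3}, the worst-case number of oracle calls needed to reach accuracy $\epsilon$ on the unit ball of $\R^3$ is at least exponential in $\sqrt{\mu/\epsilon}$.
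\end{enumerate}

Replacing $(f,\mu)$ by $(f/\mu,1)$ does not change the iterates, so we take $\mu=1$ in all the proofs. Let
$$
A_k=\lambda_k^2-\lambda_k,\quad\text{so that}\quad A_0=0,\quad A_{k+1}=\lambda_k^2=A_k+\lambda_k.
$$
The next lemma is the usual three-sequence form of the scheme, see \cite{KF16,Ouo20a}.

\begin{lemma}\label{l-closed}
Let $\{p^k\}$ be any vectors. Let $x^0=y^0$ and $y^{k+1}=x^k-p^k$, with $x^{k+1}$ given by \eqref{center} and \eqref{beta}. Then $z^k=y^k+\lambda_k(x^k-y^k)$ satisfies
\begin{equation}\label{zrec}
z^{k+1}=z^k-2\lambda_kp^k,\qquad A_{k+1}y^{k+1}-A_ky^k=\tfrac12\lambda_k(z^k+z^{k+1}),
\end{equation}
and
\begin{equation}\label{closed}
A_ky^k=A_ky^0-2\sum_{i<k}\lambda_i\bigl(A_k-A_i-\tfrac12\lambda_i\bigr)p^i.
\end{equation}
\end{lemma}
\begin{proof}
We have $y^k+\lambda_k(y^{k+1}-y^k)=z^k-\lambda_kp^k$. By \eqref{center}, the left-hand side also equals $z^{k+1}+\lambda_kp^k$. This gives the first relation in \eqref{zrec} and, after multiplication by $\lambda_k$, the second one. Summing them from $z^0=y^0$ gives \eqref{closed}.
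\end{proof}

\section{Construction of the examples}\label{s-example}
We first describe the idea informally. The first cut is a linear function, which acts as gravity. The other cuts are nearly tangent to a paraboloid, and the iterates bounce from one side of it to the other every $m$ steps. With G\"uler's term a bounce is elastic, so the only loss of energy comes from $\alpha_k,\beta_k<1$. Its relative size is of order $1/j$ during the $j$th flight. To make up for it, the $j$th landing overshoots by a distance of order $1/(mj)$ a cut that is not yet in the model. This is possible if the landing place is at a distance of order $(mj)^{-1/2}$ from all the others. Since $\sum j^{-3/2}<\infty$, a three-dimensional paraboloid has room for infinitely many landings. A two-dimensional one has room for exponentially many in $m$.

Throughout this section, $K\ge1$ is an absolute constant, fixed in the proof of Lemma~\ref{l-sign}, and $m$ is a multiple of $4$ that is large in terms of $K$. The constants in $O(\cdot)$ do not depend on $K$, on $m$ or on the indices. The symbol $o(1)$ denotes a quantity that tends to $0$ as $m\to\infty$ with $K$ fixed, \emph{uniformly in the indices}.

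\subsection{The landing places}
For $j\ge1$ let
$$
\delta_j=\max\Bigl\{\frac1{j+m^{1/3}},\frac K{\sqrt{mj}}\Bigr\}.
$$
This sequence decreases, and
\begin{equation}\label{delta}
j\delta_j^2=o(1),\qquad\frac1{mj}\le\frac{\delta_j^2}{K^2},\qquad\frac{\delta_j}{\delta_{j+1}}\le1+\delta_j.
\end{equation}
For the last relation, note that $1/\delta_j$ is a concave function of the real variable $j\ge1$, with slope $1$ at $j=1$. Hence $1/\delta_{j+1}\le1/\delta_j+1$.

\begin{lemma}\label{l-spiral}
There are points $q_j\in\R^3$, $j\ge1$, such that, with $T_j=\frac12\|q_j\|^2$,
\begin{enumerate}
\item[(a)] $0.24\le\|q_j\|\le0.25$ and $0\le T_j-T_{j+1}\le\frac38\delta_j^2$,
\item[(b)] $\|q_j+q_{j+1}\|\le(\frac14+o(1))\delta_j$,
\item[(c)] $\|q_i-q_j\|\ge0.45\max\{\delta_i,\delta_j\}$ for $i\ne j$,
\item[(d)] the third coordinate of $q_j$ is zero if $\ln j\le m/(400K^2)$.
\end{enumerate}
\end{lemma}
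\begin{proof}
Let $R_l=0.24+2^{-l}/100$. Let $Z_l=0$ for even $l$ and $Z_l=1/100$ for odd $l$. Let $\Gamma(s)$, $s\ge0$, be the planar polygonal path through
$$
(R_0,Z_0),\ (R_1,Z_0),\ (R_1,Z_1),\ (R_2,Z_1),\ (R_2,Z_2),\ldots,
$$
parametrized by arc length. Then
\begin{equation}\label{path}
\|\Gamma(s')-\Gamma(s)\|_\infty\ge\min\{(s'-s)/2,\ 2^{-100s}/400\},\qquad s'>s.
\end{equation}
Indeed, the first bound holds for points on the same side or on adjacent sides. Otherwise, let $\Gamma(s)$ lie between $(R_l,Z_l)$ and $(R_{l+1},Z_{l+1})$, so that $l\le100s$. Then either the second coordinates differ by $1/100$, or the first ones differ by at least $R_{l+1}-R_{l+2}=2^{-l}/400$.

Define
$$
\phi_j=\sum_{l=1}^{j-1}\delta_l,\qquad s_j=\frac32\sum_{l=1}^{j-1}\delta_l^2,\qquad(r_j,\zeta_j)=\Gamma(s_j),\qquad\hat r_j=(r_j^2-\zeta_j^2)^{1/2}\ge0.239,
$$
and
$$
q_j=(-1)^j(\hat r_j\cos\phi_j,\ \hat r_j\sin\phi_j,\ \zeta_j).
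$$
Then $\|q_j\|=r_j$ is nonincreasing, and $r_j,\zeta_j$ change by at most $\frac32\delta_j^2$ from $j$ to $j+1$. This gives (a) and (b). Moreover,
\begin{equation}\label{sj}
s_j\le o(1)+\frac{3K^2}{2m}\ln j.
\end{equation}
The first side of $\Gamma$ has length $1/200$, so (d) follows.

For (c), let $i>j$ and suppose first that $\phi_i-\phi_j\le1$. If $i-j$ is odd, the projections of $q_i$ and $q_j$ on the first two coordinates form an obtuse angle, and $\|q_i-q_j\|\ge0.239$. If $i-j$ is even, then $\phi_i-\phi_j\ge2\delta_{j+1}$, and
$$
\|q_i-q_j\|\ge0.478\sin\delta_{j+1}=(0.478-o(1))\delta_j.
$$
Suppose now that $\phi_i-\phi_j>1$. By \eqref{delta}, $\delta_l\ge\delta_je^{-(\phi_l-\phi_j)}$ for $l\ge j$. Hence
$$
s_i-s_j\ge\frac32\delta_j\sum_{l=j}^{i-1}\delta_le^{-(\phi_l-\phi_j)}\ge\frac32\delta_j\int_0^1e^{-t}dt\ge0.9\,\delta_j.
$$
By \eqref{sj} and \eqref{delta}, we also have $2^{-100s_j}/400\ge j^{-1/2}/800\ge\delta_j$. The norm and the absolute value of the third coordinate are $1$-Lipschitz functions on $\R^3$. Therefore $\|q_i-q_j\|\ge\|\Gamma(s_i)-\Gamma(s_j)\|_\infty$, and \eqref{path} gives (c).
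\end{proof}

It is convenient to put $q_0=-q_1$, $T_0=T_1$, and $q_j^\pm=\frac12(q_j-q_{j\pm1})$ for $j\ge1$. Since $\langle q_j,q_j+q_{j\pm1}\rangle=\frac12\|q_j+q_{j\pm1}\|^2+T_j-T_{j\pm1}$, properties (a) and (b) yield
\begin{equation}\label{qpm}
\|q_j^\pm-q_j\|\le(\tfrac18+o(1))\delta_j,\qquad\langle q_j,q_j^\pm-q_j\rangle=O(\delta_j^2).
\end{equation}

\subsection{The iterates}
In $\R^4=\R^3\times\R$, let
$$
Q_j=(q_j,T_j),\qquad a=(0,\gamma),\qquad\gamma=\frac{2\chi}{m^2},\qquad\chi=1-\frac1m.
$$
The $j$th bounce takes place at step $k_j=(j+\frac14)m$, $j\ge1$. Let
$$
\Lambda_j=\lambda_{k_j},\qquad\tau_j=A_{k_j}+\tfrac12\Lambda_j,\qquad\tau_0=0,\qquad u_j=2\sqrt{\tau_j}/m.
$$
We have $0\le\lambda_{k+1}-\lambda_k-\frac12\le1/(8\lambda_k)$ and $\sqrt{\tau_j}=\Lambda_j-\frac14+O(1/\Lambda_j)$. Thus, for $j\ge1$,
\begin{equation}\label{uj}
u_j=(j+\tfrac14)(1+o(1)),\qquad u_{j+1}-u_j=1+O\Bigl(\frac1{mj}\Bigr),\qquad2\Lambda_j=mu_j+O(1).
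\end{equation}
Define a curve $Y$ by $Y(\tau)=Q_1+(\tau_1-\tau)a$ on $[0,\tau_1]$, and by
\begin{equation}\label{curve}
\tau Y(\tau)=\frac{(\tau_{j+1}-\tau)\tau_jQ_j+(\tau-\tau_j)\tau_{j+1}Q_{j+1}}{\tau_{j+1}-\tau_j}+(\tau-\tau_j)(\tau_{j+1}-\tau)a
\end{equation}
on $[\tau_j,\tau_{j+1}]$ for $j\ge1$. Our candidate iterates are
$$
y^k=Y(A_k),\qquad k\ge0.
$$
On $[\tau_j,\tau_{j+1}]$, $j\ge0$, the point $Y(\tau)$ is a convex combination of $Q_j$ and $Q_{j+1}$ plus a vector $(0,t)$, where $0\le t\le\gamma(\sqrt{\tau_{j+1}}-\sqrt{\tau_j})^2\le\frac{25}{32}+o(1)$. By Lemma~\ref{l-spiral}(a), it follows that
\begin{equation}\label{height}
y^k\in B,\qquad\langle a,y^k\rangle\ge\frac{0.24^2}2\gamma\ge\frac1{20m^2}.
\end{equation}

To describe the curve near $\tau_j$, $j\ge1$, put $h_j^\pm=|\tau_{j\pm1}-\tau_j|$ and
$$
b_j^\pm=\tau_{j\pm1}/h_j^\pm,\qquad c_j^\pm=\gamma h_j^\pm,\qquad U_j^\pm=b_j^\pm(Q_{j\pm1}-Q_j)+h_j^\pm a.
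$$
The definition of $Y$ can then be rewritten as
\begin{equation}\label{local}
Y(\tau_j\pm s)=Q_j+\frac s{\tau_j\pm s}(U_j^\pm-sa),\qquad0\le s<h_j^\pm.
\end{equation}
We call $y_j^-=y^{k_j}$ and $y_j^+=y^{k_j+1}$ the \emph{contact points} of index $j$. They correspond to $s=\Lambda_j/2$ in \eqref{local}.

\begin{lemma}\label{l-est}
We can write $U_j^++U_j^-=2\Lambda_jM_j(-\xi_j,1)$, where $1/m\le M_j\le3/m$ and
\begin{equation}\label{xi}
\chi\xi_j=\rho_j\bar q_j+O(\delta_j^2).
\end{equation}
Here $\bar q_j$ lies on the segment $[q_j^-,q_j^+]$, $\rho_1=\frac87+o(1)$, and $\rho_j=1+(4u_j^2-1)^{-1}$ for $j\ge2$. Moreover, with $t_0=\frac\chi m(1-\frac1{2m})$,
\begin{equation}\label{contact}
y_j^\pm=\Bigl(q_j-\frac{q_j^\pm}m,\ T_j+t_0\Bigr)+O\Bigl(\frac1{mj}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have $b_1^-=0$ and $c_1^-=\chi u_1^2/2$. In all the other cases, \eqref{uj} gives
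\begin{equation}\label{bc}
b_j^\pm=\frac{(u_j\pm1)^2}{2u_j\pm1}\Bigl(1+O\Bigl(\frac1{mj}\Bigr)\Bigr),\qquad c_j^\pm=\chi\bigl(u_j\pm\tfrac12\bigr)\Bigl(1+O\Bigl(\frac1{mj}\Bigr)\Bigr).
\end{equation}
By Lemma~\ref{l-spiral}(a),
\begin{equation}\label{U}
U_j^\pm=\bigl(-2b_j^\pm q_j^\pm,\ c_j^\pm+O(j\delta_j^2)\bigr).
\end{equation}
The $\R^3$-component of $U_j^++U_j^-$ is thus $-2(b_j^++b_j^-)\bar q_j$ for some $\bar q_j\in[q_j^-,q_j^+]$. Up to factors $1+O(\delta_j^2)$, the number $2(b_j^++b_j^-)$ and the last component of $U_j^++U_j^-$ are respectively
$$
\frac{8u_j^3}{4u_j^2-1}\ \text{ and }\ 2\chi u_j\quad(j\ge2),\qquad\frac{2(u_1+1)^2}{2u_1+1}\ \text{ and }\ \frac\chi2(u_1+1)^2\quad(j=1).
$$
This proves the bounds on $M_j$, and \eqref{xi} with $\rho_1=4/(2u_1+1)$. For $s=\Lambda_j/2$, the same relations and \eqref{uj} give
$$
\frac s{\tau_j\pm s}=\frac1{mu_j}\Bigl(1+O\Bigl(\frac1{mj}\Bigr)\Bigr),\qquad U_j^\pm-sa=u_j(-q_j^\pm,\ mt_0)+O(1).
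$$
Substituting in \eqref{local} yields \eqref{contact}.
\end{proof}

The function $\tau Y(\tau)+\tau^2a$ is continuous and piecewise affine. It equals $\tau y^0$ on $[0,\tau_1]$, and by \eqref{local} its slope jumps by $U_j^++U_j^-$ at $\tau_j$. Hence
$$
A_ky^k=A_ky^0-A_k^2a-2\sum_{j:\,k_j<k}\Lambda_j(A_k-\tau_j)M_j(\xi_j,-1).
$$
Since $2\sum_{i<k}\lambda_i(A_k-A_i-\frac12\lambda_i)=A_k^2$, this is \eqref{closed} with
\begin{equation}\label{pk}
p^k=\begin{cases}a+M_j(\xi_j,-1)&\text{if }k=k_j,\\ a&\text{if }k\notin\{k_1,k_2,\ldots\}.\end{cases}
\end{equation}
Therefore, if $\{x^k\}$ is computed from $\{y^k\}$ by \eqref{center} and \eqref{beta} with $x^0=y^0$, then $x^k-y^{k+1}=p^k$ holds exactly for all $k$.

\subsection{The function}
Define the affine functions
$$
\ell_j(y)=\langle(\xi_j,-1),\ y-y_j^+\rangle,\qquad j\ge1.
$$
The next lemma says that the inequality $\ell_j\le0$ is violated at step $k_j$ and at no other step.

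\begin{lemma}\label{l-sign}
If $K$ is a large enough absolute constant, then for all large $m$,
$$
\ell_j(y^{k_j+1})=0,\qquad0.9\le2\Lambda_j\ell_j(y^{k_j})\le1.3\qquad(j\ge1),
$$
and, for every $k\ge0$,
$$
\sup\{\ell_j(y^k):\ j\ge1,\ k\notin\{k_j,k_j+1\}\}<0.
$$
\end{lemma}
\begin{proof}
\emph{Contact points of another index.} Let $i\ne j$ and $\Delta=q_i-q_j$. By Lemma~\ref{l-spiral}(c), $\delta_i,\delta_j\le\|\Delta\|/0.45$. From \eqref{contact},
\begin{equation}\label{cross}
\ell_j(y_i^\pm)=\chi\langle\xi_j,\Delta\rangle-(T_i-T_j)-\frac1m\langle\xi_j,(q_i^\pm-q_i)-(q_j^+-q_j)\rangle+O\Bigl(\frac1{mi}+\frac1{mj}\Bigr).
\end{equation}
The last term is $O(K^{-2}\|\Delta\|^2)$ by \eqref{delta}. By \eqref{xi} and \eqref{qpm}, $\chi\xi_j=\rho_jq_l+O(\|\Delta\|)$ for both $l=i$ and $l=j$. So \eqref{qpm} shows that the third term is $O(\|\Delta\|^2/m)$. For the first term we use the identity $\langle q_j,\Delta\rangle=T_i-T_j-\frac12\|\Delta\|^2$ and $\rho_j\ge1$, which give
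$$
\chi\langle\xi_j,\Delta\rangle\le\rho_j(T_i-T_j)-\rho_j\Bigl(\frac12-\frac{0.125}{0.45}-o(1)\Bigr)\|\Delta\|^2\le\rho_j(T_i-T_j)-0.22\|\Delta\|^2.
$$
It remains to bound $(\rho_j-1)(T_i-T_j)$. This quantity is nonpositive if $i>j$. If $i<j$, then $j\ge2$, and since $(j-1)/j^2\le1/4$,
$$
(\rho_j-1)(T_i-T_j)\le\frac{1+o(1)}{4j^2}\cdot\frac38(j-1)\delta_i^2\le0.12\|\Delta\|^2.
$$
The right-hand side of \eqref{cross} is therefore at most $(-0.1+O(K^{-2})+o(1))\|\Delta\|^2$. We now fix $K$ so large that, for all large $m$,
\begin{equation}\label{neg}
\ell_j(y_i^\pm)\le-\|\Delta\|^2/20\le-\delta_i^2/100\qquad\text{for all }i\ne j.
\end{equation}

\emph{The two points before the bounce.} Let $v^\pm=\langle(-\xi_j,1),U_j^\pm\rangle$. By \eqref{xi} and \eqref{qpm}, $\chi\langle\xi_j,q_j^\pm\rangle=\rho_j\|q_j\|^2+O(\delta_j^2)$. Using \eqref{U} and $j\delta_j^2=o(1)$, we get
$$
v^\pm=\sigma b_j^\pm+c_j^\pm+o(1),\qquad0\le\sigma=2\rho_j\|q_j\|^2/\chi\le\tfrac17+o(1).
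$$
For $j\ge2$, \eqref{bc} gives
$$
b_j^+-b_j^-=\frac{6u_j^2-2}{4u_j^2-1}+o(1),\qquad c_j^+-c_j^-=1+o(1),\qquad2c_j^-\ge1.7j,
$$
and the fraction lies between $1$ and $\frac32$. For $j=1$, these three quantities are $\frac{81}{56}$, $\frac{31}{32}$ and $\frac{25}{16}$, up to $o(1)$. In all cases,
$$
0.95\le v^+-v^-\le1.25,\qquad2v^-\ge1.5j,\qquad v^\pm=O(j).
$$
By \eqref{local},
$$
2\Lambda_j\ell_j(Y(\tau_j-s))=v^+-\frac{\gamma\Lambda_j}2-\frac{2\Lambda_js}{\tau_j-s}(v^--\gamma s),
$$
and $\gamma\Lambda_j=O(j/m)$. The point $y^{k_j}$ corresponds to $s=\Lambda_j/2$, for which $2\Lambda_js/(\tau_j-s)=\Lambda_j/(\Lambda_j-1)$. Hence
$$
2\Lambda_j\ell_j(y^{k_j})=v^+-v^-+O(1/m)\in[0.9,1.3].
$$
The point $y^{k_j-1}$ corresponds to $s=\frac32\Lambda_j+O(1)$, for which the same ratio is $3+O(1/\Lambda_j)$. Hence
\begin{equation}\label{before}
2\Lambda_j\ell_j(y^{k_j-1})=v^+-3v^-+O(j/m)\le1.25-1.5j+O(j/m)<0.
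\end{equation}

\emph{The remaining points.} Let $k_i<k\le k_{i+1}$ with $i\ge1$. By \eqref{curve}, $\tau\mapsto\tau\ell_j(Y(\tau))$ is a quadratic on $[\tau_i,\tau_{i+1}]$ with leading coefficient $\gamma>0$, so it is convex there.
\begin{itemize}
\item If $j\notin\{i,i+1\}$, then by \eqref{neg} its values at $A_{k_i+1}$ and $A_{k_{i+1}}$ are below a negative number independent of $j$.
\item If $j=i$, it is zero at $A_{k_i+1}$ and negative at $A_{k_{i+1}}$.
\item If $j=i+1$, it is negative at $A_{k_i+1}$ and, by \eqref{before}, at $A_{k_{i+1}-1}$.
\end{itemize}
Convexity gives the last claim for these $k$. For $k\le k_1$, the claim follows from \eqref{neg} with $i=1$ and from \eqref{before} with $j=1$, because $\ell_j(Y(\tau))$ increases on $[0,\tau_1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
It is enough to treat $n=4$, since $f$ may be taken independent of any further coordinates. Let
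\begin{equation}\label{f}
f(y)=\max\Bigl\{0,\ \langle a,y\rangle,\ \sup_{j\ge1}\bigl[\langle a,y\rangle+M_j\ell_j(y)\bigr]\Bigr\}.
\end{equation}
The vectors $\xi_j$ and $y_j^+$ are $O(1)$, and $M_j\le3/m$. So $f$ is finite, convex and $O(1/m)$-Lipschitz. By Lemma~\ref{l-est}, $\ell_j(0)=(1-2\rho_j)T_j+o(1)<0$. Thus $f(0)=0=f^*$, and \eqref{height} gives $f(y^k)-f^*\ge1/(20m^2)$. In particular, $0\notin\partial f(y^k)$.

By Lemma~\ref{l-sign} and \eqref{height}, in a neighborhood of $y^k$ we have
\begin{equation}\label{flocal}
f=\begin{cases}\langle a,\cdot\rangle+M_j\ell_j&\text{if }k=k_j,\\ \langle a,\cdot\rangle+\max\{0,M_j\ell_j\}&\text{if }k=k_j+1,\\ \langle a,\cdot\rangle&\text{otherwise.}\end{cases}
\end{equation}
Start the algorithm at $y^0$ and suppose that it has generated $y^0,\ldots,y^k$. Any cut returned at $y^{k_j+1}$ is a convex combination of those returned at $y^0$ and $y^{k_j}$. So, whatever the oracle chooses,
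$$
\fm_k=\langle a,\cdot\rangle+\max\bigl(\{0\}\cup\{M_j\ell_j:\ k_j\le k\}\bigr).
$$
Every $\ell_j$ in this formula is nonpositive at $y^{k+1}$, and $\ell_j(y^{k+1})=0$ if $k=k_j$. By \eqref{pk}, $x^k-y^{k+1}=p^k\in\partial\fm_k(y^{k+1})$. As $y^{k+1}\in B\subseteq S$, this point is the unique solution of \eqref{prox}. By induction, the algorithm generates the whole sequence $\{y^k\}$.

Finally, $\eps_k=0$ unless $k+1=k_j$ for some $j$, and
\begin{equation}\label{errors}
\frac{0.45}{m\Lambda_j}\le\eps_{k_j-1}=M_j\ell_j(y^{k_j})\le\frac2{m\Lambda_j}.
\end{equation}
This gives the bound on $\eps_k$. It also gives $\lambda_{k_j-1}^2\eps_{k_j-1}=O(j)$, so that $\vartheta_k=O\bigl(k^{-2}\sum_{j\le k/m}j\bigr)=O(m^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $m$ be the least multiple of $4$ with $m\ge\max\{m_0,C,400K^2\ln(N+1)\}$, so that $m=O(\ln N)$. Keep only the indices $j\le N$ in \eqref{f}. The resulting function is polyhedral, $1$-Lipschitz and minimized at $0$, and \eqref{flocal} still holds for $k\le N$. The functions $\ell_1,\ldots,\ell_N$ and the points $y^0,\ldots,y^N$ are built from $q_1,\ldots,q_{N+1}$ only. By Lemma~\ref{l-spiral}(d), these functions do not depend on the third coordinate, and this coordinate vanishes at these points. We delete it. The preceding induction then applies in $\R^3$ and gives $f(y^k)-f^*\ge1/(20m^2)$ for $k\le N$.
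\end{proof}

\begin{rmk}
The proof of Lemma~1 in \cite{Ouo20} asserts that $\{\vartheta_k\}$ is eventually decreasing. This fails in our example when $m$ is large. We have $\vartheta_{k+1}-\vartheta_k=\eps_k-\vartheta_k/\lambda_k$, and by \eqref{errors} and $\vartheta_k=O(m^{-2})$ this is positive at every $k=k_j-1$. The example does not contradict the statement of that lemma, which is that $\{\vartheta_k\}$ is bounded.
\end{rmk}

\section{Upper bounds and the planar case}\label{s-upper}
We now assume, as in \cite{Ouo20}, that $S$ is compact, and we denote its diameter by $D$. If the algorithm stops, it has found a global minimizer of $f$, so we consider infinite runs only. In this section the asymptotic notation refers to a single run, and the constants may depend on that run.

\begin{theorem}\label{thm2}
Let $f:\R^n\to\R$ be convex and let $S$ be compact and convex. Every infinite run of Algorithm~\ref{alg} satisfies
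$$
\liminf_{k\to\infty}f(y^k)-f^*\le\mu D^2.
$$
If $n\le2$, or if $f$ is strictly convex, then $\liminf_{k\to\infty}f(y^k)=f^*$.
\end{theorem}

Take $S=B$ and the least admissible $m$ in Theorem~\ref{thm4}, and rescale. Together, the two theorems show that for every $n\ge4$ the worst-case limiting error is $\mu D^2$, up to an absolute factor. This is the order of the first term of \eqref{estimate} without its denominator.

\begin{proof}
Let $\mu=1$. The points $w^k=y^k+g^k$ form a bounded sequence. For $i<k$, the cut at $y^i$ belongs to $\fm_{k-1}$, so
\begin{equation}\label{sep}
\eps_{k-1}\le f(y^k)-f(y^i)-\langle g^i,y^k-y^i\rangle\le\langle g^k-g^i,y^k-y^i\rangle\le\tfrac14\|w^k-w^i\|^2.
\end{equation}
Hence $\eps_k\to0$. Let $p^k=x^k-y^{k+1}$. By the optimality condition for \eqref{prox}, the aggregate linearization
$$
L_k(y)=\fm_k(y^{k+1})+\langle p^k,y-y^{k+1}\rangle
$$
satisfies $L_k\le f$ on $S$. Its error at $y^{k+1}$ is $\eps_k$. For $k\ge1$, we denote its error at $y^k$ by $e_k=f(y^k)-L_k(y^k)\ge0$. Assume from now on that $\eta=\liminf f(y^k)-f^*>0$.

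\emph{The errors must supply energy.} For $k\ge1$ let $E_k=f(y^k)-f^*+\|z^k-x^*\|^2/(4A_k)\ge0$. By \eqref{zrec},
\begin{align*}
\tfrac14\bigl(\|z^{k+1}-x^*\|^2-\|z^k-x^*\|^2\bigr)&=\langle p^k,\ A_ky^k+\lambda_kx^*-A_{k+1}y^{k+1}\rangle\\
&=A_kL_k(y^k)+\lambda_kL_k(x^*)-A_{k+1}L_k(y^{k+1}).
\end{align*}
As $L_k(x^*)\le f^*$, we obtain $A_{k+1}(E_{k+1}-\eps_k)\le A_k(E_k-e_k)$. This is the inequality behind \eqref{estimate}, with the term $e_k$ retained. We have $A_{k+1}/A_k=1+1/(\lambda_k-1)\ge1+1/k$, and $E_{k+1}-\eps_k\ge\eta/2$ for large $k$. Therefore
$$
\eps_k-e_k\ge E_{k+1}-E_k+\frac\eta{2k}\qquad\text{for large }k.
$$
Let $I=\{k\ge2:\ e_{k-1}+e_k<2\eps_{k-1}\}$. Summation gives
\begin{equation}\label{log}
\sum_{k\in I,\,k\le N}\eps_{k-1}\ge\sum_{k=2}^N\Bigl(\eps_{k-1}-\frac{e_{k-1}+e_k}2\Bigr)\ge\sum_{k=1}^N(\eps_k-e_k)-\eps_N\ge\frac\eta2\ln N-O(1).
\end{equation}
In particular $I$ is infinite, and $e_{k-1},e_k\to0$ along $I$.

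\emph{Along $I$, the iterates approach segments on which $f$ is affine.} Let $d^k=y^{k+1}-y^k$. The update \eqref{center} gives
\begin{equation}\label{twostep}
p^k+\beta_{k-1}p^{k-1}=\alpha_{k-1}d^{k-1}-d^k.
\end{equation}
From $L_k(x^*)\le f^*$ and $L_{k-1}(x^*)\le f^*$, we get
$$
f(y^k)-f^*\le\langle p^k,y^k-x^*\rangle+e_k,\qquad f(y^k)-f^*\le\langle p^{k-1},y^k-x^*\rangle+\eps_{k-1}.
$$
Combining these with \eqref{twostep} yields
$$
(1+\beta_{k-1})(f(y^k)-f^*)\le D(\|d^{k-1}\|+\|d^k\|)+e_k+\eps_{k-1}.
$$
Since $\beta_k\to1$, we have $2\eta\le D\liminf_{k\in I}(\|d^{k-1}\|+\|d^k\|)\le2D^2$. This proves the first claim.

Let $y$ be a cluster point of $\{y^k\}_{k\in I}$. Along a subsequence converging to $y$, either $y^{k-1}$ or $y^{k+1}$ converges to some $y'\ne y$. On the segment $[y^l,y^{l+1}]$ we have $0\le f-L_l\le\max\{e_l,\eps_l\}$. Taking $l=k-1$ or $l=k$ and passing to the limit, we see that $f$ is affine on $[y,y']$. This is impossible if $f$ is strictly convex.

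\emph{The case $n\le2$.} For $t>0$ let $I_t=\{k\in I:\ \eps_{k-1}\ge t^2\}$. We claim that
\begin{equation}\label{count}
|I_t|=o(t^{-2})\qquad\text{as }t\to0.
\end{equation}
This implies that the $l$th largest of the numbers $\eps_{k-1}$, $k\in I$, is $o(1/l)$. The left-hand side of \eqref{log} is then $o(\ln N)$, a contradiction.

By \eqref{sep}, the points $w^k$, $k\in I_t$, are $2t$-separated. This proves \eqref{count} for $n=1$. For $n=2$ we use Minty's parametrization \cite{Min62} of the graph of $\partial f$. The proximal map $J=(\mathrm{Id}+\partial f)^{-1}$ satisfies $J(w^k)=y^k$. It is $1$-Lipschitz and is the gradient of a convex function. So it is differentiable almost everywhere, and its derivative $H_w$ at $w$ is symmetric with eigenvalues in $[0,1]$.

Let $W$ be the compact set of cluster points of $\{w^k\}_{k\in I}$. If $w\in W$ and $H_w$ exists, then $H_w$ has the eigenvalue $0$ or $1$. To see this, let $y=J(w)$ and $g=w-y\in\partial f(y)$, and take $y'$ as above. If $\partial f(y)$ contains some $g'\ne g$, then $J(w+s(g'-g))=y$ for $s\in[0,1]$. Otherwise $f$ is differentiable at $y$, so $g$ is a subgradient at every point of $[y,y']$, and $J(w+s(y'-y))=y+s(y'-y)$ for $s\in[0,1]$. In both cases $H_w-H_w^2$ has rank at most one, and there is a unit vector $\nu_w$ such that
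$$
\langle H_wh,h-H_wh\rangle\le\tfrac14\langle\nu_w,h\rangle^2\qquad\text{for all }h\in\R^2.
$$

Fix $\theta>0$ and $R\ge1$. By Egorov's theorem, there is a compact set $W'\subseteq W$ with $\operatorname{area}(W\setminus W')<\theta$ such that $J(w+h)=J(w)+H_wh+o(\|h\|)$ uniformly for $w\in W'$. Choose $r>0$ so that the $2r$-neighborhood $V$ of $W$ satisfies $\operatorname{area}(V\setminus W')<2\theta$. Discard the finitely many $k\in I$ for which $w^k$ is farther than $r$ from $W$. For small $t$, the remaining points $w^k$, $k\in I_t$, are of two kinds.
\begin{itemize}
\item Those farther than $t$ from $W'$ are centers of disjoint open discs of radius $t$ in $V\setminus W'$. There are at most $\theta t^{-2}$ of them.
\item The others are covered by $O((Rt)^{-2})$ discs of radius $2Rt$, centered at the points of a maximal $Rt$-separated subset of $W'$. The constant depends only on the diameter of $W$. If two of them, $w^i$ and $w^k$ with $i<k$, lie in the disc centered at $w$, then \eqref{sep} gives
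$$
t^2\le\langle g^k-g^i,y^k-y^i\rangle\le\tfrac14\langle\nu_w,w^k-w^i\rangle^2+o(t^2),
$$
uniformly over the discs. Their projections on $\nu_w$ are thus at least $t$ apart, and each disc contains at most $4R+1$ of these points.
\end{itemize}
Hence $\limsup_{t\to0}t^2|I_t|\le\theta+O(1/R)$. As $\theta$ and $R$ are arbitrary, \eqref{count} follows.
\end{proof}

\begin{rmk}\label{r-damp}
The failure in Theorem~\ref{thm4} needs the full strength of G\"uler's term. Replace \eqref{beta} by $\beta_k=\omega\lambda_k/\lambda_{k+1}$ with $0\le\omega<1$, and let $S$ be compact and $\mu=1$. Relations \eqref{sep} and \eqref{twostep} remain valid, and the latter shows that $\{p^k\}$ is bounded. We have $x^k-y^k=d^k+p^k$ and $x^{k+1}-y^{k+1}=d^k-\omega p^k+o(1)$. Since also $f(y^{k+1})-f(y^k)\le\langle p^k,d^k\rangle+\eps_k$, the quantity $G_k=f(y^k)+\|x^k-y^k\|^2/(2+2\omega)$ satisfies
$$
G_{k+1}\le G_k-\tfrac12(1-\omega)\|p^k\|^2+o(1).
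$$
It is bounded below, so $\liminf\|p^k\|=0$. From $f(y^{k+1})-f^*\le D\|p^k\|+\eps_k$ we get $\liminf f(y^k)=f^*$ in every dimension.
\end{rmk}

\section{Concluding remarks}
G\"uler's momentum halves the first term in the estimate of the fast proximal cutting plane algorithm, but it also removes the dissipation seen in Remark~\ref{r-damp}. From dimension four on, the errors of the cutting-plane model can then keep the function values away from the optimal value forever, and the estimate \eqref{estimate} is attained up to an absolute factor. These are worst-case statements for a fixed proximity parameter. We have not tried to optimize the constants, and $m_0$ is large.

We have not determined whether the best value always converges in dimension three. Theorem~\ref{thm3} shows that no uniform rate better than $1/\log^2N$ can hold there, but its function depends on $N$. Our construction cannot be continued indefinitely in that dimension, since $\sum\delta_j^2$ diverges and a bounded planar region has no room for all the landing places.

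\end{document}
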